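# Robust Power System State Estimation From a Flat Start

Claude

*Autonomous unpublished manuscript*

***Abstract*—The prox-linear solver for ℓ₁-based power system state estimation (PSSE) is known to converge quadratically inside a Euclidean ball around the true state. On a sparse N-bus grid, this ball is shown to allow a root-mean-square error of only O(N^{-1/2}) per bus. This paper establishes a basin of attraction that does not shrink with N. The data are line flows and exact voltage magnitudes, the magnitudes are weighted on the order of log N times more heavily than the flows, and the bad data obey a cut condition. The same iteration then recovers the state on any connected grid, linearly at first and quadratically in the end, whenever the initial magnitudes are moderately accurate and the phase errors lie in a prescribed arc. Suppose that active and reactive flows are metered and that the bus angles span Ω₀ < π/2. The flat start then succeeds if, across every cut, the weight of bad lines is below cos(π/4 + Ω₀/2) times that of good lines. This threshold is exact in the worst case. A constrained polar variant gives a local guarantee for arbitrary meters and weights.**

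***Index Terms*—Bad data, basin of attraction, composite optimization, flat start, least-absolute-value estimator, prox-linear algorithm.**

## I. Introduction

Grid operators infer bus voltages from meter readings, some of which may be grossly wrong. Least-absolute-value estimation is a classical defense against such errors [2]. Its loss is nonconvex and nonsmooth under the ac model, so solvers depend on their initialization. The customary choice is the flat profile $\mathbf 1$, which is typically off by a constant at most buses. A guarantee that covers this choice must therefore tolerate a Euclidean error of order $\sqrt N$.

### A. Related Work

The closest work is that of Wang, Zhu, Giannakis, and Sun [1]. They convert flows into rank-one measurements and prove that the prox-linear method [3], [5] converges quadratically from a Euclidean ball, provided that the loss is sharp. Their proof extends that of Duchi and Ruan [4] to complex variables. Charisopoulos *et al.* [6] developed the general theory for low-rank recovery, including dense noise and, with explicit constraints, non-Euclidean norms. For the unconstrained iteration, the Euclidean radius in these results is a sharpness constant divided by a curvature constant. Proposition 1 shows that this ratio stays bounded on sparse grids.

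Other estimators avoid initialization. They include conic relaxations [7], convex bad-data rejection in lifted variables [8], and spectral methods for least squares with infinitely weighted magnitudes [9]. Successive linearized ℓ₁ fits were studied in [10], and benign ℓ₁ landscapes for nonnegative rank-one problems in [11]. Maunu and Lerman [12] solve robust angular synchronization from a semicircle on well-connected graphs, using a depth-based method. None of these results determines the basin of the prox-linear iteration.

Several ideas used below come from consensus and total variation theory. Invariant arcs are familiar for synchronization on the circle [13] and for the circle-valued total variation flow [14]. Total variation regularization on graphs decreases all separable convex functionals at once [15], and it resists faulty agents under conditions on the graph [16]. These facts do not transfer directly, because a prox-linear step leaves the set of correct magnitudes and can overshoot in phase.

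### B. This Paper

Theorem 1 replaces the ball of [1, Th. 1] by a region defined bus by bus, whose Euclidean extent is of order $\sqrt N$. The iteration is that of [1], with no projection or constraint, and the step size $1/L$ is allowed. The theorem needs exact magnitude readings with a large weight, which amounts to rescaling their measurement vectors. Its cut condition follows, for a sufficiently short arc, from the sharpness condition of [1]. It is also verified here from the locations of the bad lines, with a threshold that Proposition 3 shows to be exact. The main tool is a family of convex potentials that absorb the overshoot and yield an approximate maximum principle.

Theorem 2 treats a modified solver. It admits injections, corrupted voltage meters, and arbitrary weights, but it requires a known small region containing the state.

Section II gives the model, Section III the solvers, and Section IV the guarantees. Section V examines tightness, and Section VI concludes. All proofs are in the Appendix.

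*Notation:* The superscript $\mathcal H$ denotes conjugate transpose, $\circ$ the entrywise product, and $\|\cdot\|_*$ the nuclear norm. Let $\operatorname{dist}(\mathbf x,\mathbf v):=\min_\zeta\|\mathbf x-\mathrm e^{j\zeta}\mathbf v\|_2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## II. System Modeling and Problem Formulation

### A. System Modeling

The state $\mathbf v\in\mathbb C^N$, $N\ge2$, satisfies $1/2\le|v_n|\le2$, and every $V_n:=|v_n|^2$ is read exactly. Each remaining meter $m$ belongs to one line $e$ with ends $n,k$, written $m\in e$. Its Hermitian matrix $\mathbf H_m$ vanishes outside rows and columns $n,k$, and $H_{m,nk}\neq0$. Its reading $z_m$ is an arbitrary real number, which equals $\mathbf v^{\mathcal H}\mathbf H_m\mathbf v$ if the meter is correct. The metered lines form a connected graph, and parallel lines are allowed.

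This model covers raw flows, and also their rank-one versions in [1], which differ only by a sign and known diagonal terms. Define

$$\gamma_m:=2|H_{m,nk}||v_n||v_k|,\qquad W_e:=\sum_{m\in e}\gamma_m,\qquad d:=\max_n\sum_m\sum_{k}|H_{m,nk}|.$$

The lines at any bus have total weight at most $8d$. For a nonempty proper set $\mathcal S$ of buses, let $\partial\mathcal S$ be the lines with exactly one end in $\mathcal S$, oriented out of $\mathcal S$. Write $W(\partial\mathcal S)$ for their total weight, and set

$$h_p:=\min_{1\le|\mathcal S|\le N/2}\frac{W(\partial\mathcal S)}{|\mathcal S|^{1/p}},\qquad p=1,2 .$$

Thus $h_1$ is the Cheeger constant, and $0<h_1\le h_2\le 8d$.

### B. Power System State Estimation

Given a weight $\lambda>0$, the loss is

$$\ell(\mathbf x):=\lambda\sum_n\big||x_n|^2-V_n\big|+\sum_m\big|\mathbf x^{\mathcal H}\mathbf H_m\mathbf x-z_m\big|.\tag{1}$$

Up to normalization, [1] uses $\lambda=1$. Other values multiply the voltage measurement vectors by $\sqrt\lambda$, so they preserve the rank-one structure. Let $\ell_{\mathbf x}(\mathbf y)$ be the convex function obtained by linearizing each residual in (1) at $\mathbf x$.

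### C. Prior Contributions

The analysis in [1] rests on two conditions. The first is written here in an equivalent nuclear-norm form.

*Condition 1:* For some $\rho>0$ and all $\mathbf x$, $\ \ell(\mathbf x)-\ell(\mathbf v)\ge\rho\|\mathbf x\mathbf x^{\mathcal H}-\mathbf v\mathbf v^{\mathcal H}\|_*$.

*Condition 2:* For all $\mathbf x,\mathbf y$, $\ |\ell(\mathbf y)-\ell_{\mathbf x}(\mathbf y)|\le\frac L2\|\mathbf y-\mathbf x\|_2^2$.

For rank-one data $\mathbf H_m=\mathbf h_m\mathbf h_m^{\mathcal H}$, the least valid constant is $L=2\|\lambda\mathbf I+\sum_m\mathbf H_m\|_2\in[2\lambda,2\lambda+2d]$. To see that no smaller value works, take $\mathbf x=\mathbf 0$ and let $\mathbf y$ grow along a top eigenvector.

Condition 1 implies $\ell(\mathbf x)-\ell(\mathbf v)\ge\varsigma\operatorname{dist}(\mathbf x,\mathbf v)$ with $\varsigma=\rho\|\mathbf v\|_2$. By [1, Th. 1], step size $1/L$ gives quadratic convergence when $\operatorname{dist}(\mathbf x_0,\mathbf v)<\varsigma/L$. This radius is necessarily small.

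*Proposition 1 (Euclidean radius):* Let the data be rank-one, and let $\lambda>0$ be arbitrary. Suppose that $\ell(\mathbf x)-\ell(\mathbf v)\ge\varsigma\operatorname{dist}(\mathbf x,\mathbf v)$ near $\mathbf v$. If bus $n$ has $\deg_n$ neighbors and $V_n\le\|\mathbf v\|_2^2/2$, then

$$\varsigma/L\le\|\mathbf v\|_\infty\sqrt{2\deg_n}.$$

A single such bus of bounded degree thus limits the certified root-mean-square error to $O(N^{-1/2})$.

## III. Prox-Linear SE Solvers

### A. Rectangular Solver

With step size $\mu>0$, the deterministic solver of [1] is

$$\mathbf x_{t+1}=\arg\min_{\mathbf y\in\mathbb C^N}\ \ell_{\mathbf x_t}(\mathbf y)+\frac1{2\mu}\|\mathbf y-\mathbf x_t\|_2^2 .\tag{2}$$

Subproblems are solved exactly throughout.

### B. Polar Solver

The second solver accepts arbitrary Hermitian matrices $\mathbf H_m$. Whenever it is discussed, the index $m$ runs over all meters, including any voltage meters, and $\ell(\mathbf x)=\sum_m|\mathbf x^{\mathcal H}\mathbf H_m\mathbf x-z_m|$. Put $\mathbf x=\exp(\mathbf w)$ entrywise, and let

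$$s_m(\mathbf w):=\sum_{n,k}H_{m,nk}\exp(\bar w_n+w_k)-z_m .$$

Let $\mathcal D$ be a polyhedron, given for example by limits on magnitudes and on angle differences across lines. Starting from $\mathbf w_0\in\mathcal D$, solve the linear programs

$$\mathbf w_{t+1}\in\arg\min_{\mathbf w\in\mathcal D}\sum_m\big|s_m(\mathbf w_t)+\mathrm Ds_m(\mathbf w_t)[\mathbf w-\mathbf w_t]\big|,\tag{3}$$

where $\mathrm D$ is the real derivative.

## IV. Convergence Analysis and Exact Recovery

### A. Rectangular Solver

Write $x_n=v_nr_n\mathrm e^{j\theta_n}$ with $r_n>0$, and call $\theta_n$ the phase error. Magnitude errors are measured by $a_n:=(r_n^{-2}-1)/2$.

For a line $e$ oriented from $n$ to $k$, let $f_m(\delta)$ be the residual of meter $m\in e$ when $x_n=v_n\mathrm e^{j\delta}$ and $x_k=v_k$. That is,

$$f_m(\delta)=H_{m,nn}V_n+H_{m,kk}V_k+2\Re\big(H_{m,nk}\bar v_nv_k\mathrm e^{-j\delta}\big)-z_m .$$

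Note that $|f_m'|,|f_m''|\le\gamma_m$. Define the loss of the line and its least slope by

$$g_e:=\sum_{m\in e}|f_m|,\qquad \tau_e(\Omega):=\inf_{0\le\delta<\delta'\le\Omega}\frac{g_e(\delta')-g_e(\delta)}{\delta'-\delta}\in[-W_e,W_e].$$

The slope of a corrupted line may be negative. Only sums across cuts matter.

*Condition 3 (Cut condition):* For given $\Omega\in(0,\pi]$ and $\kappa\in(0,1]$, every cut satisfies $\sum_{e\in\partial\mathcal S}\tau_e(\Omega)\ge\kappa W(\partial\mathcal S)$.

**Theorem 1:** There is an absolute constant $c_0>0$ with the following property. In the model of Section II-A, let Condition 3 hold. Suppose that the phase errors of $\mathbf x_0$ lie in an interval of length $\Omega_0=\Omega-\omega$, where $0<\omega\le1$, and that $A_0:=\max_n|a_n(\mathbf x_0)|\le1/4$. Choose $\mu$ and $\lambda$ so that

$$\eta:=20\mu d\le c_0\min\Big\{\kappa,\ \frac{\omega}{\log(2N/\omega)}\Big\},\qquad 2\mu\lambda\ge2\eta+A_0 .\tag{4}$$

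Set $\beta_p:=\mu\kappa h_p$ and $t_0:=\lceil\log_4(1/\eta)\rceil$. Then the phase errors of all iterates (2) stay in an interval of length $\Omega$, and

$$\operatorname{dist}^2(\mathbf x_t,\mathbf v)\le CN\exp(-c\beta_1t),\qquad t\ge0,\tag{5}$$

$$\operatorname{dist}(\mathbf x_{t+1},\mathbf v)\le\frac C{\beta_2}\operatorname{dist}^2(\mathbf x_t,\mathbf v),\qquad t\ge t_0 .\tag{6}$$

For $\epsilon\le1/4$, the error is at most $\epsilon$ after $C\beta_1^{-1}\log(2N/\beta_1)+\lceil\log_2\log_2(1/\epsilon)\rceil$ iterations.

The network size does not enter the assumptions on $\mathbf x_0$. It enters the tuning (4) only through a logarithm.

Condition 3 is verified next. Call a line *bad* if any of its readings is wrong, and *good* otherwise. Let $\vartheta$ be the largest ratio, over all cuts, of the weight of bad lines to the weight of good lines.

*Proposition 2 (Verifying the cut condition):*

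a) Let $\kappa_0:=\min_{\mathcal S}\sum_{e\in\partial\mathcal S}g_e'(0^+)/W(\partial\mathcal S)$. If Condition 1 holds for some $\lambda$, even only near $\mathbf v$, then $\kappa_0>0$. Condition 3 holds with $\kappa=\kappa_0-\Omega$ for every $\Omega<\kappa_0$.

b) Suppose that each metered line has one active and one reactive flow meter, at the same end. If $\Omega<\pi/2$ and $\vartheta<\cos(\pi/4+\Omega/2)$, then Condition 3 holds with
$$\kappa=\frac{\cos(\pi/4+\Omega/2)-\vartheta}{\sqrt2\,(1+\vartheta)}.$$

c) Suppose that each metered line has only an active flow meter, at its end $n$, and has series admittance $y_e$. If $|\sin(\angle v_n-\angle v_k-\angle y_e+\delta)|\ge s>\vartheta$ for all good lines and all $|\delta|\le\Omega$, then Condition 3 holds with $\kappa=(s-\vartheta)/(1+\vartheta)$.

*Corollary 1 (Flat start):* Let the meters be as in Proposition 2b), with $V_n\in[1/2,3/2]$. Suppose that the true bus angles lie in an interval of length $\Omega_0<\pi/2$, and that

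$$\epsilon_0:=\cos(\pi/4+\Omega_0/2)-\vartheta>0 .$$

If $\lambda\ge Cd\,\epsilon_0^{-1}\log(2N/\epsilon_0)$ and $\frac1{2(\lambda+d)}\le\mu\le\frac1{2\lambda}$, then Theorem 1 applies to $\mathbf x_0=\mathbf 1$ with $\kappa=\epsilon_0/5$. For rank-one data, this range of step sizes includes $\mu=1/L$.

*Remark 1 (Bad data):* The corrupted values are arbitrary. For angles in $[-0.1\pi,0.1\pi]$, the range simulated in [1], Corollary 1 allows any $\vartheta\le0.45$ on a grid of any size.

*Remark 2 (Relation to [1]):* Suppose that Condition 1 holds for the unit-weight loss. By Proposition 2a), Theorem 1 then covers every arc length $\Omega_0<\kappa_0$ once the voltage rows are rescaled. The margin $\kappa_0$ compares each cut with its own weight. For instance, it is at least $1/2$ on every connected grid with correct active and reactive flows. The earlier theorem is nevertheless not a special case. It covers unit weights and arbitrary measurement vectors, and its ball need not lie inside the present region.

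### B. Polar Solver

Now allow arbitrary meters, and assume only that all $v_n\ne0$. Set $\Gamma_{nk}:=|v_n||v_k|\sum_m|H_{m,nk}|$. Let $\Gamma_{\rm tot}$ be the sum of these numbers, and $\Gamma_{\min}$ the least positive one. Define the seminorms

$$[\mathbf u]_p:=\Big(\sum_{n,k}\Gamma_{nk}|\bar u_n+u_k|^p\Big)^{1/p},\qquad[\mathbf u]_\infty:=\max_{\Gamma_{nk}>0}|\bar u_n+u_k| .$$

Let $\kappa_*\le1$ be the largest constant for which the directional derivative satisfies $\ell'(\mathbf v;\mathbf v\circ\mathbf u)\ge\kappa_*[\mathbf u]_1$ for all $\mathbf u$.

**Theorem 2:** Under Condition 1, $\kappa_*>0$, and $[\mathbf u]_1$ vanishes only on global phase shifts. Suppose that $\mathcal D$ contains a logarithm $\mathbf w^*$ of $\mathbf v$, and that $[\mathbf w-\mathbf w^*]_\infty\le\kappa_*/6$ on $\mathcal D$. Run (3) with readings $\mathbf z+\boldsymbol\nu$, where $\boldsymbol\nu$ is any additional noise. Then $\mathbf p_t:=\mathbf w_t-\mathbf w^*$ satisfies

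$$[\mathbf p_{t+1}]_1\le\frac3{\kappa_*}\big([\mathbf p_t]_2^2+\|\boldsymbol\nu\|_1\big)\le\frac12[\mathbf p_t]_1+\frac3{\kappa_*}\|\boldsymbol\nu\|_1 .\tag{7}$$

If $\boldsymbol\nu=\mathbf 0$ and $\epsilon\le1/4$, then $[\mathbf p_t]_\infty\le\epsilon$ after $\lceil\log_2(\Gamma_{\rm tot}/\Gamma_{\min})\rceil+\lceil\log_2\log_2(1/\epsilon)\rceil$ iterations. For the loss (1) with $\lambda\ge32d$, one has $\kappa_*\ge\min\{\kappa_0,1/3\}$.

Only magnitudes and angle differences across lines are restricted here, so the phase errors may accumulate along the network. For bounded degrees and comparable weights, the iteration count is $O(\log N+\log\log(1/\epsilon))$. The proof adapts the argument of [4], [6] to these seminorms.

## V. Tightness of the Guarantees

The strict inequality in Corollary 1 cannot be relaxed, even when the loss is globally sharp.

*Proposition 3 (Exact threshold):* For each $\Omega_0\in(0,\pi/2]$, there is a two-bus system with the meters of Proposition 2b), unit magnitudes, angle spread $\Omega_0$, and $\vartheta=\cos(\pi/4+\Omega_0/2)$, with the following property. For every $\lambda>d$ and $\mu>0$, Condition 1 holds, yet $\mathbf 1$ is a fixed point of (2).

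In particular, $\pi/2$ is the exact limit on the angle spread when there are no bad data. The dependence on the Cheeger constant is also unavoidable for (2) under the tuning (4).

*Proposition 4 (Iteration count):* In the setting of Theorem 1, let $\mathcal S$ attain $h_1$. Let $\mathbf x_0$ be obtained from $\mathbf v$ by rotating the buses of $\mathcal S$ through $\Omega_0$. Then the phase errors span at least $\Omega_0/2$ for all $t\le c\,\Omega_0/(\mu h_1)$.

For fixed $\kappa$ and $\Omega_0>0$, the first term of the count in Theorem 1 is therefore optimal up to its logarithmic factor.

## VI. Conclusion

With exact and heavily weighted voltage magnitudes, the prox-linear estimator has a per-bus basin of attraction governed by network cuts. For paired active and reactive flows, the worst-case tradeoff between angle spread and bad data was determined exactly. The absolute constants were not optimized, and no numerical tests are reported. Theorem 1 does not cover the unit weights and large steps simulated in [1]. Whether the logarithm in (4) is necessary is left open.

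## Appendix

### A. Supporting Results

For $\boldsymbol\psi\in\mathbb R^N$, let $\mathrm{TV}(\boldsymbol\psi):=\sum_eW_e|\psi_n-\psi_k|$. The first lemma is the standard coarea argument.

*Lemma 1:* Orient each line $e=(n,k)$ so that $\psi_n\ge\psi_k$. Under Condition 3, $\sum_e\tau_e(\Omega)(\psi_n-\psi_k)\ge\kappa\,\mathrm{TV}(\boldsymbol\psi)$. Moreover, $\mathrm{TV}(\boldsymbol\psi)\ge h_p\|\boldsymbol\psi-\zeta\mathbf 1\|_p$ for a median $\zeta$ of $\boldsymbol\psi$.

*Proof:* A line lies in $\partial\{\psi>s\}$ exactly when $\psi_k\le s<\psi_n$. Integrating Condition 3 over $s$ gives the first claim. The sets $\{\psi>s\}$ for $s>\zeta$, and $\{\psi\le s\}$ for $s<\zeta$, have at most $N/2$ elements. The $p$-norm of the indicator of each is at most the weight of its cut divided by $h_p$. These indicators integrate to $|\boldsymbol\psi-\zeta\mathbf 1|$, so Minkowski's inequality gives the second claim. ∎

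Consider one step $\mathbf x\mapsto\mathbf x^+$ of (2), and write $x_n^+=x_n(1+u_n)$. Let $R_m$ be the linearized residual of flow meter $m$ at $\mathbf x^+$. The step is characterized by

$$u_n=-2\mu\lambda\pi_n-\frac{2\mu}{x_n}\Big(\sum_m\sigma_m\mathbf H_m\mathbf x\Big)_n,\tag{8}$$

where $\sigma_m\in\operatorname{sign}(R_m)$ and $\pi_n\in\operatorname{sign}(\Re u_n-a_n)$, with $\operatorname{sign}(0)=[-1,1]$. This uses the fact that the linearized voltage residual equals $2|x_n|^2(\Re u_n-a_n)$.

*Lemma 2 (Magnitudes):* Suppose that $A:=\max_n|a_n|\le1/4$ and $2\mu\lambda\ge0.7\eta+A$. Then $u_n=a_n+jb_n$ with $|b_n|\le0.7\eta$, and

$$(r_n^+)^2=1+r_n^2|u_n|^2,\qquad|a_n^+|\le|u_n|^2 .\tag{9}$$

The phase increment $\Delta_n:=\theta_n^+-\theta_n=\arctan\frac{b_n}{1+a_n}$ satisfies $|\Delta_n|\le\eta$.

*Proof:* Since $r_n^2\in[2/3,2]$, we have $|x_k/x_n|\le4\sqrt3$. The last term of (8) thus has modulus at most $8\sqrt3\mu d\le0.7\eta$, which bounds $b_n:=\Im u_n$.

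If $\Re u_n>a_n$, then $\pi_n=1$, and so $\Re u_n\le-2\mu\lambda+0.7\eta\le-A\le a_n$. This is a contradiction, and the opposite inequality is excluded in the same way.

Now $r_n^2(1+2a_n)=1$ gives the identity in (9), and hence $|a_n^+|\le r_n^2|u_n|^2/2\le|u_n|^2$. Finally, $|\Delta_n|\le\frac43|b_n|\le\eta$. ∎

Call a $C^2$ function $\varphi$ *admissible* on an interval if, on that interval,

$$\varphi''>0,\qquad|\varphi'|\le4\varphi'',\qquad\varphi''(s)\le\exp(|s-s'|/\eta)\,\varphi''(s').$$

For an absolute constant $B$ fixed in the next proof, define

$$\Phi_\varphi(\mathbf x):=\sum_nV_n\big[\varphi(\theta_n)+B\varphi''(\theta_n)a_n^2\big].$$

*Lemma 3 (Convex potentials):* Assume Condition 3 and the hypotheses of Lemma 2, with $A\le\eta\le c_0\kappa$. Suppose that the $\theta_n^+$ span at most $\Omega$. Let $\varphi$ be admissible on an interval containing all $\theta_n$ and $\theta_n^+$, and put $\psi_n:=\varphi'(\theta_n^+)$. If $c_0$ is small enough, then

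$$\Phi_\varphi(\mathbf x^+)\le\Phi_\varphi(\mathbf x)-\frac1{40}\sum_nV_n\varphi''(\theta_n)|u_n|^2-\frac{\mu\kappa}2\mathrm{TV}(\boldsymbol\psi).\tag{10}$$

*Proof:* Write $\varphi_n'':=\varphi''(\theta_n)$, and note that $|u_n|^2\le1.5\eta^2$.

*Step 1: Buses.* Between $\theta_n$ and $\theta_n^+$, the function $\varphi''$ is within a factor $3$ of $\varphi_n''$. Taylor's theorem at $\theta_n^+$ gives

$$\varphi(\theta_n^+)-\varphi(\theta_n)\le\psi_n\Delta_n-\varphi_n''\Delta_n^2/6,\qquad|\psi_n|\le12\varphi_n''.$$

For small $\eta$ we have $\Delta_n^2\ge b_n^2/2$. Since $r_n^2=1/(1+2a_n)$, we also have

$$|\Delta_n-r_n^2b_n|\le C\big(|a_n||b_n|+|b_n|^3\big).\tag{11}$$

Young's inequality and $|b_n|\le\eta$ then yield an absolute constant $C_1$ such that

$$\varphi(\theta_n^+)-\varphi(\theta_n)\le\psi_nr_n^2b_n+\varphi_n''\big(C_1a_n^2-b_n^2/16\big).$$

Fix $B:=C_1+1$. By (9), $B\varphi''(\theta_n^+)(a_n^+)^2\le6B\eta^2\varphi_n''|u_n|^2$. For small $\eta$, summing over the buses gives

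$$\Phi_\varphi(\mathbf x^+)-\Phi_\varphi(\mathbf x)\le\sum_n\psi_nV_nr_n^2b_n-\frac1{20}\sum_nV_n\varphi_n''|u_n|^2.\tag{12}$$

*Step 2: Summation by parts.* For an oriented line $e=(n,k)$, define

$$G_e:=\sum_{m\in e}\sigma_mf_m,\qquad J_e:=r_nr_kG_e'(\theta_n-\theta_k).$$

Reversing the orientation changes the sign of $J_e$. Observe that $2\Im(\bar x_nH_{m,nk}x_k)=r_nr_kf_m'(\theta_n-\theta_k)$. Multiplying the imaginary part of (8) by $|x_n|^2$ therefore gives

$$V_nr_n^2b_n=-\mu\sum_{e\in\partial\{n\}}J_e.\tag{13}$$

Orient every line so that $\delta_e:=\theta_n^+-\theta_k^+\in[0,\Omega]$. The first sum in (12) then equals $-\mu\sum_eJ_e(\psi_n-\psi_k)$, with $\psi_n\ge\psi_k$.

*Step 3: Lines.* Fix a line with $\delta_e>0$, and put $q:=|u_n|^2+|u_k|^2\le3\eta^2$. For $m\in e$,

$$R_m=(\mathbf x^+)^{\mathcal H}\mathbf H_m\mathbf x^+-(\mathbf x^+-\mathbf x)^{\mathcal H}\mathbf H_m(\mathbf x^+-\mathbf x)-z_m .$$

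By (9), the diagonal entries of $\mathbf H_m$ contribute exactly $H_{m,nn}V_n+H_{m,kk}V_k$. Consequently,

$$|R_m-f_m(\delta_e)|\le\gamma_m\big(r_n^+r_k^+-1+r_nr_k|u_n||u_k|\big)\le2\gamma_mq .$$

Since $\sigma_mR_m=|R_m|$, it follows that $G_e(\delta_e)\ge g_e(\delta_e)-4W_eq$. Also, $G_e\le g_e$ everywhere, and $|G_e'|,|G_e''|\le W_e$. With $\xi:=\min\{\delta_e,\eta\}$ and $\tau_e:=\tau_e(\Omega)$, we obtain

$$\xi\,G_e'(\delta_e)\ge G_e(\delta_e)-G_e(\delta_e-\xi)-\tfrac12W_e\xi^2\ge\tau_e\xi-4W_eq-\tfrac12W_e\xi^2 .$$

Because $|r_nr_k-1|\le C\eta$ and $|\theta_n-\theta_k-\delta_e|\le2\eta$, this implies

$$J_e\ge\tau_e-C\eta W_e-4W_eq/\xi .$$

If $\delta_e\ge\eta$, the last term is at most $12\eta W_e$ in absolute value. If $\delta_e<\eta$, then $\xi=\delta_e$, and the interval $[\theta_k^+,\theta_n^+]$ lies within $2\eta$ of both $\theta_n$ and $\theta_k$. In that case $\psi_n-\psi_k\le9\,\delta_e\min\{\varphi_n'',\varphi_k''\}$. In both cases,

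$$J_e(\psi_n-\psi_k)\ge(\tau_e-C\eta W_e)(\psi_n-\psi_k)-36W_e\big(\varphi_n''|u_n|^2+\varphi_k''|u_k|^2\big).$$

This inequality is trivial when $\delta_e=0$.

*Step 4: Cuts.* Sum over the lines, and apply Lemma 1. Since $8\mu d\le\eta$ and $V_n\ge1/4$,

$$\sum_n\psi_nV_nr_n^2b_n\le-\mu(\kappa-C\eta)\mathrm{TV}(\boldsymbol\psi)+C\eta\sum_nV_n\varphi_n''|u_n|^2 .$$

For small $c_0$, substitution into (12) proves (10). ∎

### B. Proof of Theorem 1

After a global rotation of $\mathbf v$, the initial phase errors lie in $[0,\Omega_0]$. Later phase errors are defined by adding the increments $\Delta_n$.

*Magnitudes.* Let $A_t:=\max_n|a_n(\mathbf x_t)|$. Whenever $A_t\le\max\{A_0,\eta\}$, Lemma 2 applies by (4), and

$$A_{t+1}\le A_t^2+\eta^2/2\le A_t/4+\eta/2 .$$

By induction, Lemma 2 applies at every step, and $A_t\le4^{-t-1}+2\eta/3$. Thus $A_t\le\eta$ for $t\ge t_0$.

The function $\eta(1+\log(1/\eta))$ is increasing on $(0,1]$, so (4) gives $\eta t_0\le c_0\omega(3+\log(1/c_0))\le\omega/8$. Up to time $t_0$, the phase errors therefore lie in $[-\omega/8,\Omega_0+\omega/8]$.

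*Confinement.* The functions $\varphi_\pm(s):=\exp(\pm s/\eta)$ are admissible on $\mathbb R$. For $|a_n|\le\eta$, they satisfy $B\varphi_\pm''a_n^2\le B\varphi_\pm$.

Suppose that, at some $t\ge t_0$, neither potential $\Phi_{\varphi_\pm}$ exceeds its value at time $t_0$. Since $V_n\in[1/4,4]$, every bus satisfies

$$\tfrac14\exp(\theta_n/\eta)\le4N(1+B)\exp\big((\Omega_0+\omega/8)/\eta\big).$$

By (4), $\eta\log(16(1+B)N)\le\omega/8$, and so $\theta_n\le\Omega_0+\omega/4$. The potential of $\varphi_-$ gives $\theta_n\ge-\omega/4$ in the same way.

The next phase errors then span at most $\Omega_0+\omega/2+2\eta\le\Omega$. Lemma 3 applies, and neither potential increases. By induction, all phase errors remain in $\mathcal I:=[-\omega/4,\Omega_0+\omega/4]$, whose length is less than $\Omega\le\pi$.

*Rates.* For $t\ge t_0$, define

$$E_t:=\min_\zeta\sum_nV_n\big[\tfrac12(\theta_n-\zeta)^2+Ba_n^2\big]$$

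at $\mathbf x_t$. The minimizer $\zeta$ is a weighted mean and lies in $\mathcal I$. Hence $\varphi(s)=(s-\zeta)^2/2$ is admissible on $\mathcal I$, and Lemma 3 gives

$$E_t-E_{t+1}\ge\frac1{160}\sum_n|u_n|^2+\frac{\mu\kappa}2\mathrm{TV}(\boldsymbol\theta^+).\tag{14}$$

Let $\zeta^+$ be a median of $\boldsymbol\theta^+$, and put $y_n:=|\theta_n^+-\zeta^+|+|a_n^+|\le4$. Combining (14) with (9), Lemma 1, and $\beta_p\le\eta\le1$ gives

$$E_t-E_{t+1}\ge c\beta_p\|\mathbf y\|_p,\qquad p=1,2 .$$

On the other hand, $E_{t+1}\le C\|\mathbf y\|_2^2\le4C\|\mathbf y\|_1$. Therefore

$$(1+c\beta_1)E_{t+1}\le E_t,\qquad c\beta_2\sqrt{E_{t+1}}\le E_t .\tag{15}$$

To compare $E_t$ with the distance, write

$$\operatorname{dist}^2(\mathbf x_t,\mathbf v)=\min_\zeta\sum_nV_n\big[(r_n-1)^2+4r_n\sin^2\tfrac{\theta_n-\zeta}2\big].$$

The minimizer is the argument of $\sum_nV_nr_n\mathrm e^{j\theta_n}$. It can be taken in $\mathcal I$, because $\mathcal I$ is shorter than $\pi$. Now $|s|/\pi\le|\sin(s/2)|\le|s|/2$ for $|s|\le\pi$, and $|r_n-1|$ is comparable to $|a_n|$. Hence $cE_t\le\operatorname{dist}^2(\mathbf x_t,\mathbf v)\le CE_t$.

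The second inequality in (15) now gives (6). The first gives (5), since $\beta_1t_0\le\eta t_0\le1$ and $\operatorname{dist}^2(\mathbf x_t,\mathbf v)\le CN$ at all times.

Finally, after $C\beta_1^{-1}\log(2N/\beta_1)\ge t_0$ iterations, (5) and $\beta_2\ge\beta_1$ make the quantity $(C/\beta_2)\operatorname{dist}(\mathbf x_t,\mathbf v)$ from (6) at most $1/2$. Each further iteration at least squares it, which gives the stated count. ∎

### C. Proofs of the Propositions and Corollary 1

Let $\mathbf v^\delta$ be $\mathbf v$ with the buses of $\mathcal S$ rotated through $\delta$. Put $V_{\mathcal S}:=\sum_{n\in\mathcal S}V_n$. As $\delta\downarrow0$,

$$\ell(\mathbf v^\delta)-\ell(\mathbf v)=\sum_{e\in\partial\mathcal S}\big(g_e(\delta)-g_e(0)\big),\qquad\operatorname{dist}(\mathbf v^\delta,\mathbf v)=(1+o(1))\,\delta\,\frac{\sqrt{V_{\mathcal S}V_{\mathcal S^c}}}{\|\mathbf v\|_2}.\tag{16}$$

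*Proof of Proposition 1:* Taking $\mathcal S=\{n\}$ in (16) gives $\varsigma\le\sqrt2\,W(\partial\{n\})/|v_n|$. For every bus $k$, we have $\sum_m|h_{m,k}|^2\le L/2$. By the Cauchy–Schwarz inequality,

$$W(\partial\{n\})\le2|v_n|\|\mathbf v\|_\infty\sqrt{L/2}\,\sqrt{\deg_nL/2}.$$

Combining the two bounds proves the claim. ∎

*Proof of Proposition 2:* a) By (16), Condition 1 makes $\sum_{e\in\partial\mathcal S}g_e'(0^+)$ positive for every cut. The function $g_e(\delta)+W_e\delta^2/2$ is convex, because it is the maximum over signs of the convex functions $\sum_{m\in e}\pm f_m(\delta)+W_e\delta^2/2$. Hence $\tau_e(\Omega)\ge g_e'(0^+)-W_e\Omega$. Summing over a cut proves the claim.

b) Up to their signs, the two residuals are the real and imaginary parts of $\gamma(\mathrm e^{\pm j\delta}-1)+o$. Here $|\gamma|=W_e/2$, and $o=0$ on a good line. For almost every $\delta$, the derivative $g_e'(\delta)$ is the planar inner product of a sign vector of length $\sqrt2$ with the tangent vector, which has length $|\gamma|$. Thus $\tau_e\ge-W_e/\sqrt2$ on every line.

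On a good line, the sign vector is within angle $\pi/4$ of the chord $\gamma(\mathrm e^{\pm j\delta}-1)$. The chord makes angle $\delta/2$ with the tangent. Hence $\tau_e\ge(W_e/\sqrt2)\cos(\pi/4+\Omega/2)$. Sum these bounds over a cut, and use the definition of $\vartheta$.

c) On a good line, $g_e(\delta)=W_e|\cos(\chi\pm\delta)-\cos\chi|$, where $\chi=\angle v_n-\angle v_k-\angle y_e$. The cosine is monotone on $[\chi-\Omega,\chi+\Omega]$, with slope at least $s$ in absolute value. Thus $\tau_e\ge sW_e$ in both orientations. Bad lines have $\tau_e\ge-W_e$, and summing over a cut proves the claim. ∎

*Proof of Corollary 1:* Take $\omega=\epsilon_0$. Then $\cos(\pi/4+\Omega/2)-\vartheta\ge\epsilon_0/2$, so $\Omega<\pi/2$. Since $\vartheta\le1/\sqrt2$, Proposition 2b) allows $\kappa=\epsilon_0/5$.

The flat start has $\theta_n=-\angle v_n$ and $|a_n|=|V_n-1|/2\le1/4$. The choices of $\lambda$ and $\mu$ give $\eta\le10d/\lambda$ and $2\mu\lambda\ge1/2$. Hence (4) holds for large enough $C$. ∎

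*Proof of Proposition 3:* Take $\mathbf v=(\mathrm e^{-j\Omega_0},1)$ and $\vartheta=\cos(\pi/4+\Omega_0/2)$. Join the buses by a good line of admittance $\mathrm e^{-j\Omega_0/2}$. Add a bad line of admittance $\vartheta\mathrm e^{-j\pi/4}$ whose two meters read zero, omitting it if $\vartheta=0$. There are no shunts, and the meters are at bus 1. A line of admittance $y$ then carries the complex power $\bar y(|x_1|^2-x_1\bar x_2)$.

At $\mathbf x=\mathbf 1$, the complex residual of the good line is $-2j\sin(\Omega_0/2)$. Its derivative in the angle of $x_1$ is $\sin(\Omega_0/2)-j\cos(\Omega_0/2)$. The multipliers $(\sigma_P,\sigma_Q)=(-1,-1)$ are thus valid, and they give

$$J_e=\cos(\Omega_0/2)-\sin(\Omega_0/2)=\sqrt2\,\vartheta .$$

The bad line has zero residual and derivative $\vartheta(1-j)/\sqrt2$. The multipliers $(-1,1)$ give $J_e=-\sqrt2\,\vartheta$.

The two contributions cancel, so $\sum_m\sigma_m\mathbf H_m\mathbf 1$ is real. Its entries have modulus at most $d$. The voltage residuals vanish and $\lambda>d$, so some $\pi_n\in[-1,1]$ satisfy (8) with $\mathbf u=\mathbf 0$. By strong convexity of the subproblem, $\mathbf 1$ is a fixed point. Passing to rank-one data changes only signs and diagonal terms, and does not affect this argument.

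Finally, with $\mathbf X:=\mathbf x\mathbf x^{\mathcal H}-\mathbf v\mathbf v^{\mathcal H}$, the triangle inequality gives

$$\ell(\mathbf x)-\ell(\mathbf v)\ge(\lambda-d)\big(|X_{11}|+|X_{22}|\big)+(1-\sqrt2\,\vartheta)|X_{12}| .$$

Both coefficients are positive, so Condition 1 holds. ∎

*Proof of Proposition 4:* Here $A_0=0$, so the confinement argument and (14) apply from $t=0$. Since $E_0\le2\Omega_0^2|\mathcal S|$, we get $\sum_t\sum_n|u_n|^2\le C\Omega_0^2|\mathcal S|$. By (9) and $|b_n|\le\eta$, the errors (11), summed over all buses and times, total at most $C\eta\Omega_0^2|\mathcal S|$.

Summing (13) over $\mathcal S$ or over $\mathcal S^c$ cancels the internal lines. What remains is at most $2\mu W(\partial\mathcal S)=2\mu h_1|\mathcal S|$ in absolute value. Because $|\mathcal S^c|\ge|\mathcal S|$, the $V$-weighted mean phase error on either side moves by at most $C(\mu h_1t+\eta\Omega_0^2)$ in $t$ steps. For small $c_0$ and the stated $t$, this is at most $\Omega_0/4$. The two means initially differ by $\Omega_0$, which proves the claim. ∎

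### D. Proof of Theorem 2

Let $U:=\max_{n,k}|v_n||v_k||\bar u_n+u_k|$. Differentiate Condition 1 at $\mathbf v$ in the direction $\mathbf v\circ\mathbf u$. Since the nuclear norm dominates every entry,

$$\rho U\le\ell'(\mathbf v;\mathbf v\circ\mathbf u)\le[\mathbf u]_1\le U\sum_{m,n,k}|H_{m,nk}| .$$

This proves $\kappa_*>0$. It also identifies the kernel of $[\cdot]_1$, because $U=0$ only for $\mathbf u\in j\mathbb R\mathbf 1$.

Let $F(\mathbf w):=\ell(\exp\mathbf w)$. Let $F_{\mathbf w}$ be its convex model at $\mathbf w$, formed as in (3) with readings $\mathbf z$. On $\mathcal D$, whenever $\Gamma_{nk}>0$, we have $|\exp(\bar w_n+w_k)|\le\frac43|v_n||v_k|$. Taylor's theorem along segments in $\mathcal D$ therefore gives

$$|F(\mathbf w')-F_{\mathbf w}(\mathbf w')|\le\tfrac23[\mathbf w'-\mathbf w]_2^2,\qquad\mathbf w,\mathbf w'\in\mathcal D .$$

Convexity gives $F_{\mathbf w^*}(\mathbf w^*+\mathbf p)\ge\ell(\mathbf v)+\kappa_*[\mathbf p]_1$. Optimality in (3) gives $F_{\mathbf w_t}(\mathbf w_{t+1})\le F_{\mathbf w_t}(\mathbf w^*)+2\|\boldsymbol\nu\|_1$. Together these yield

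$$\kappa_*[\mathbf p_{t+1}]_1-\tfrac23[\mathbf p_{t+1}]_2^2\le F(\mathbf w_{t+1})-\ell(\mathbf v)\le\tfrac23[\mathbf p_t]_2^2+\tfrac23[\mathbf p_{t+1}-\mathbf p_t]_2^2+2\|\boldsymbol\nu\|_1 .$$

Hence $\kappa_*[\mathbf p_{t+1}]_1\le2[\mathbf p_t]_2^2+2[\mathbf p_{t+1}]_2^2+2\|\boldsymbol\nu\|_1$. At both times, $[\mathbf p]_2^2\le[\mathbf p]_\infty[\mathbf p]_1\le(\kappa_*/6)[\mathbf p]_1$, and (7) follows.

For $\boldsymbol\nu=\mathbf 0$, put $Y_t:=3[\mathbf p_t]_1/(\kappa_*\Gamma_{\min})$. Since $[\mathbf p]_\infty\le[\mathbf p]_1/\Gamma_{\min}$, (7) gives $Y_{t+1}\le\min\{Y_t/2,Y_t^2\}$. Moreover, $Y_0\le\Gamma_{\rm tot}/(2\Gamma_{\min})$ and $[\mathbf p_t]_\infty\le Y_t$. The iteration count follows.

For the loss (1), let $T:=2\lambda\sum_nV_n|\Re u_n|$, which is the voltage contribution to both $\ell'$ and $[\mathbf u]_1$. The vector $\Re\mathbf u$ changes the flow contribution to either quantity by at most $8d\|\Re\mathbf u\|_1$. This is at most $T/2$ when $\lambda\ge32d$. Applying the coarea argument of Lemma 1 to the slopes $g_e'(0^+)$ gives

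$$\ell'(\mathbf v;\mathbf v\circ\mathbf u)\ge\kappa_0\mathrm{TV}(\Im\mathbf u)+T/2,\qquad[\mathbf u]_1\le\mathrm{TV}(\Im\mathbf u)+3T/2 .$$

Therefore $\kappa_*\ge\min\{\kappa_0,1/3\}$. ∎

## References

[1] G. Wang, H. Zhu, G. B. Giannakis, and J. Sun, "Robust power system state estimation from rank-one measurements," *IEEE Trans. Control Netw. Syst.*, 2019, doi: 10.1109/TCNS.2019.2890954.

[2] A. Abur and A. Gómez-Expósito, *Power System State Estimation: Theory and Implementation*. Marcel Dekker, 2004.

[3] J. V. Burke and M. C. Ferris, "A Gauss-Newton method for convex composite optimization," *Math. Program.*, vol. 71, pp. 179–194, 1995.

[4] J. C. Duchi and F. Ruan, "Solving (most) of a set of quadratic equalities: Composite optimization for robust phase retrieval," arXiv:1705.02356.

[5] G. Wang, G. B. Giannakis, and J. Chen, "Robust and scalable power system state estimation via composite optimization," *IEEE Trans. Smart Grid*, 2019.

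[6] V. Charisopoulos, Y. Chen, D. Davis, M. Díaz, L. Ding, and D. Drusvyatskiy, "Low-rank matrix recovery with composite optimization: Good conditioning and rapid convergence," arXiv:1904.10020.

[7] Y. Zhang, R. Madani, and J. Lavaei, "Conic relaxations for power system state estimation with line measurements," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 3, pp. 1193–1205, 2018.

[8] M. Jin, J. Lavaei, S. Sojoudi, and R. Baldick, "Boundary defense against cyber threat for power system operation," arXiv:1908.10315.

[9] I. Guzel, A. D. McRae, and R. Y. Zhang, "Spectral initialization and certification for power system angle estimation," arXiv:2607.06762.

[10] W. Xu, M. Wang, J. Cai, and A. Tang, "Sparse recovery from nonlinear measurements with applications in bad data detection for power networks," arXiv:1112.6234.

[11] S. Fattahi and S. Sojoudi, "Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis," arXiv:1812.11466.

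[12] T. Maunu and G. Lerman, "Depth descent synchronization in SO(D)," arXiv:2002.05299.

[13] A. Sarlette and R. Sepulchre, "Synchronization on the circle," arXiv:0901.2408.

[14] L. Giacomelli, J. M. Mazón, and S. Moll, "The 1-harmonic flow with values into $\mathbb S^1$," *SIAM J. Math. Anal.*, vol. 45, pp. 1723–1740, 2013.

[15] C. Kirisits, O. Scherzer, and E. Setterqvist, "Invariant φ-minimal sets and total variation denoising on graphs," *SIAM J. Imag. Sci.*, 2019.

[16] W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, "Robust distributed consensus using total variation," *IEEE Trans. Autom. Control*, 2016.
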